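\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fail}{\textnormal{\textsc{Fail}}}
\newcommand{\Loss}{\textnormal{\textsc{Loss}}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator*{\E}{\mathbf{E}}

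\begin{document}

\title{A Quantum Union Bound for empirical averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-8ex}
\begin{abstract}
\noindent
We prove a quantum union bound for events that the measurer does not know.
Given $m$ observables with spectra in $[0,1]$, in any finite dimension, one measurement on $n$ registers estimates all $m$ of their empirical averages.
For every input state, entangled or not, suppose that each average is likely to lie in some unknown interval.
Then all the estimates are within $\eps$ of their intervals, except with probability twice the classical union bound plus $e^{O(\log^2 2m) - \Omega(n\eps^2)}$.

It follows that shadow tomography needs only $O((\log^2 m + \log(1/\delta))/\eps^2)$ copies, in any dimension.
The best previous dimension-free bound was $O(\log(m)\log(m/\delta)/\eps^2)$.
The two agree for constant~$\delta$; ours meets the classical lower bound once $\delta \leq m^{-\log m}$.
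We make no claim of computational efficiency.
\end{abstract}

\section{Introduction} \label{sec:intro}

Let $0 \leq A_1, \dots, A_m \leq \Id$ be observables on $\C^d$, and let $\rho$ be any state of $n$ registers, each a copy of~$\C^d$.
Writing $A_t^{(a)}$ for $A_t$ acting on register~$a$, we form the empirical averages
\[
    A_t^{[n]} = \frac1n \sum_{a=1}^n A_t^{(a)}.
\]
Suppose that each average, if it alone were measured, would probably land in some closed interval~$I_t$.
Put
\[
    p_t = \Pr_\rho\bigl[A_t^{[n]} \notin I_t\bigr], \qquad \Loss = \sum_t p_t.
\]
If the intervals are known, Gao's Quantum Union Bound~\cite{Gao15,OV21} applies: the $m$ spectral projectors can be tested one after another, and all of the tests pass except with probability $4\,\Loss$.

In statistics, however, the union bound is usually applied to events that are \emph{not} known, since the intervals surround the very quantities being learned.
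For commuting observables this makes no difference.
One measures all the averages, and the results lie in their intervals except with probability $\Loss$, whatever the intervals may be.
Is there likewise one measurement of noncommuting averages that succeeds for all states and all intervals?
For $n = 1$ there is not, since it would read a qubit perfectly in two conjugate bases.
So the question is how large $n$ has to be.

The best-known special case is Aaronson's shadow tomography problem~\cite{Aar18}.
There $\rho = \sigma^{\otimes n}$, and the goal is to estimate every $\tr(\sigma A_t)$ to within~$\eps$, except with probability~$\delta$.
Early algorithms were built on gentle measurement and depend on the dimension; see~\cite{BO21,COPW26}.
Recently Grewal, Pelecanos, Spilecki, Tang, and Wright~\cite{GPSTW26}, and independently Jeronimo, Huang, and Liu~\cite{JHL26}, proved the following (in $O(\cdot)$ expressions we take $m \geq 2$):

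\begin{theorem}[\cite{GPSTW26,JHL26}] \label{thm:old}
    Shadow tomography can be solved with $O(\log(m) \log(m/\delta)/\eps^2)$ copies.
\end{theorem}

Equivalently, the failure probability is $m \exp(-\Omega(n\eps^2/\log m))$.
In the commuting case, Hoeffding's inequality and the union bound give $2m\exp(-2n\eps^2)$.
Thus Theorem~\ref{thm:old} pays for noncommutativity in the \emph{exponent}.
The authors of~\cite{GPSTW26} ask whether noncommutativity really worsens the statistical rate, and they note that the error probability of their basic tool, the pretty good measurement, can decay only polynomially in~$n$.

We show that noncommutativity costs at most a universal constant factor in the exponent.
The dependence on~$m$ can be moved into a quasipolynomial prefactor, and the input need not consist of independent copies.

\begin{theorem} \label{thm:union}
    \emph{(Union Bound for empirical averages.)}
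    There is a universal constant~$C$ such that the following holds.
    Let $0 < \eps, \delta < 1$ and $n \geq C(\ln^2(2m) + \ln(1/\delta))/\eps^2$.
    There is a measurement with outcomes $y \in \R^m$, depending only on $A_1, \dots, A_m$, $n$, and~$\eps$, such that for every $n$-register state~$\rho$ and all closed intervals $I_1, \dots, I_m$,
    \begin{equation*}
        \sqrt{\Fail} \leq \sqrt{\Loss} + \sqrt{\delta}. \tag{$\heartsuit$}
    \end{equation*}
    Here $\Fail$ is the probability that some $y_t$ is at distance more than $\eps$ from~$I_t$.
\end{theorem}

\begin{theorem} \label{thm:shadow}
    \emph{(Shadow tomography.)}
    In any finite dimension, shadow tomography can be solved with
    \begin{equation*}
        O\biggl(\frac{\log^2 m + \log(1/\delta)}{\eps^2}\biggr) \tag{$\diamondsuit$}
    \end{equation*}
    copies.
\end{theorem}

When $\delta \leq m^{-\log m}$, the bound $(\diamondsuit)$ is $O(\log(1/\delta)/\eps^2)$, which is what it costs to estimate the bias of one classical coin.
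When $\delta \geq 1/\mathrm{poly}(m)$, it agrees with Theorem~\ref{thm:old}.
In particular, we do not settle whether $O(\log(m)/\eps^2)$ copies suffice for constant~$\delta$ in general; see Sections~\ref{sec:groups} and~\ref{sec:open}.

Both theorems come from one operator inequality.
By an \emph{estimator} we mean a POVM $M = (M_y)$ with finitely many outcomes $y \in \R^m$, and we write $M[f(y)] = \sum_y f(y) M_y$.

\begin{definition} \label{def:faithful}
    An estimator $M$ on $n$ registers is \emph{$(\theta, K)$-faithful} if
    \[
        M[e^{\lambda y_t}] \leq K \, e^{\lambda A_t^{[n]}} \qquad \text{for all $t \in [m]$ and $\lambda \in \{\theta, -\theta\}$.}
    \]
    We call $\theta > 0$ the \emph{level} and $(\ln K)/\theta$ the \emph{slack}.
\end{definition}

In words, a Chernoff bound with parameter~$\theta$ for any one average holds also for its estimate, up to the factor~$K$.
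We show:

\begin{theorem} \label{thm:main}
    There is a universal constant $C_0$ such that for all $d$, $m$, $n$, all $0 \leq A_1, \dots, A_m \leq \Id$, and all $\theta > 0$, some estimator on $n$ registers is $(\theta, K)$-faithful with
    \[
        \ln K = C_0\bigl(\ln^2(2m) + \theta^2/n\bigr).
    \]
\end{theorem}

To obtain Theorem~\ref{thm:union}, take $\theta = n\eps/(2C_0)$.
Fix $t$ and write $I_t = [a,b]$; we may assume the endpoints are finite.
Let $\Pi$ be the spectral projector of $A_t^{[n]}$ onto~$I_t$, and let $Q$ be the sum of the $M_y$ with $y_t \notin [a - \eps, b + \eps]$.
By Markov's inequality and faithfulness,
\[
    \Pi Q \Pi \leq K e^{-\theta \eps}\, \Pi \Bigl(e^{\theta(A_t^{[n]} - b)} + e^{-\theta(A_t^{[n]} - a)}\Bigr)\Pi \leq 2Ke^{-\theta\eps}\,\Id.
\]
Hence $\sqrt{\tr(\rho Q)} \leq \|\sqrt{Q}(\Id - \Pi)\sqrt{\rho}\|_2 + \|\sqrt{Q}\,\Pi\sqrt{\rho}\|_2 \leq \sqrt{p_t} + \sqrt{2Ke^{-\theta\eps}}$.
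The outcome $y$ is classical, so the ordinary union bound applies to it.
Together with the triangle inequality in $\R^m$, this gives
\begin{equation*}
    \sqrt{\Fail} \leq \sqrt{\Loss} + \sqrt{2mKe^{-\theta\eps}}, \qquad \text{where} \quad \ln K - \theta\eps = C_0\ln^2(2m) - \frac{n\eps^2}{4C_0}. \tag{$\heartsuit'$}
\end{equation*}
For $C$ large enough this implies $(\heartsuit)$.

To obtain Theorem~\ref{thm:shadow}, let $\rho = \sigma^{\otimes n}$ and let $I_t$ be the interval of radius $\eps/2$ around $\tr(\sigma A_t)$.
Hoeffding's inequality gives $\Loss \leq 2me^{-n\eps^2/2} \leq \delta/4$.
Now apply Theorem~\ref{thm:union} with $\eps/2$ and $\delta/4$.

\subsection{Notation}

\begin{notation}
    Throughout, $L = \lceil \ln(12m) \rceil$, and $\|\cdot\|$ is the operator norm.
    For a nonempty set $S$ of registers, $A^S = \frac{1}{|S|}\sum_{a \in S} A^{(a)}$.
    We often omit tensor factors of~$\Id$.
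    We write $\Sym(X) = \E_\pi[U_\pi X U_\pi^\dagger]$, where $U_\pi$ permutes the registers according to a uniformly random permutation~$\pi$.
\end{notation}

The map $\Sym$ is unital and completely positive, so applying it to each element of an estimator gives another estimator.
We use the following form of Hoeffding's bound for sampling without replacement.

\begin{fact} \label{fact:sampling}
    For $0 \leq A \leq \Id$ and $w_1, \dots, w_n \in \R$,
    \[
        \Sym\Bigl(\exp \sum_a w_a A^{(a)}\Bigr) \leq \exp\Bigl(\frac14 \sum_a w_a^2\Bigr) \exp\Bigl(\Bigl(\sum_a w_a\Bigr) A^{[n]}\Bigr).
    \]
\end{fact}
\begin{proof}
    Both sides are diagonal in a product eigenbasis of~$A$.
    So fix $x \in [0,1]^n$ with mean~$\mu$, and put $\xi_a = x_{\pi(a)} - \mu$.
    The $\xi_a$ are negatively associated~\cite{JP83}.
    Hence if the $w_a$ all have the same sign, then $\E \prod_a e^{w_a \xi_a} \leq \prod_a \E e^{w_a\xi_a} \leq \exp(\frac18 \sum_a w_a^2)$, the last step being Hoeffding's lemma~\cite{Hoe63}.
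    For general signs, separate the positive and negative weights by Cauchy--Schwarz.
    This replaces $\frac18$ by~$\frac14$.
\end{proof}

Three simple ways of building estimators will be used repeatedly.

\begin{fact} \label{fact:easy}
    \begin{enumerate}
        \item[(a)] \emph{(Guessing.)} Always outputting $y = (\frac12, \dots, \frac12)$ is $(\theta, e^{\theta/2})$-faithful.
        \item[(b)] \emph{(Averaging.)} If $B$ is $(\theta, K)$-faithful on $k$ registers, then running $B$ on $j$ disjoint sets of registers and averaging the outcomes is $(j\theta, K^j)$-faithful on $jk$ registers.
        \item[(c)] \emph{(Padding.)} If $B$ is $(\theta, K)$-faithful on $k$ registers and $n \geq k$, then $\Sym(B \otimes \Id)$ is $(\theta, Ke^{\theta^2/(4k)})$-faithful on $n$ registers.
    \end{enumerate}
\end{fact}
\begin{proof}
    Part (a) holds because $0 \leq A_t^{[n]} \leq \Id$.
    Part (b) holds because inequalities between positive operators can be tensored.
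    Part (c) is Fact~\ref{fact:sampling}.
\end{proof}

\section{Proof}

Averaging doubles the level without changing the slack, but it also doubles the number of registers.
Our main lemma doubles the level while using the given estimator only \emph{once}.
The number of extra registers it needs does not grow with the size of that estimator.

\subsection{Doubling the level}

We begin with the observation that a symmetrized operator can barely change any empirical average, provided it leaves some registers idle.

\begin{lemma} \label{lem:idle}
    Let $R$ be an operator on $n$ registers that acts as the identity on a set $I$ of $r \geq 1$ of them.
    Then for every $0 \leq A \leq \Id$ and $\lambda \in \R$,
    \[
        \bigl\| e^{\lambda A^{[n]}} \Sym(R)\, e^{-\lambda A^{[n]}} \bigr\| \leq e^{\lambda^2/r} \|R\|.
    \]
\end{lemma}
\begin{proof}
    Put $D = A^{[n]} - A^I$.
    The operator $A^I$ commutes with both $R$ and $A^{[n]}$, and $A^{[n]}$ commutes with all permutations.
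    So the operator in question equals $\Sym(e^{\lambda D} R\, e^{-\lambda D})$.
    By Fact~\ref{fact:sampling},
    \[
        \Sym(e^{\pm 2\lambda D}) = e^{\pm 2\lambda A^{[n]}} \Sym(e^{\mp 2 \lambda A^I}) \leq e^{\lambda^2/r}\, \Id.
    \]
    Writing $D_\pi = U_\pi D U_\pi^\dagger$, Cauchy--Schwarz now gives, for unit vectors $u$ and $v$,
    \[
        \bigl|\langle u, \Sym(e^{\lambda D} R\, e^{-\lambda D})\, v\rangle\bigr|
        \leq \|R\| \E_\pi \bigl[\|e^{\lambda D_\pi} u\| \cdot \|e^{-\lambda D_\pi} v\|\bigr]
        \leq e^{\lambda^2/r} \|R\|. \qedhere
    \]
\end{proof}

\begin{lemma} \label{lem:double}
    \emph{(Doubling Lemma.)}
    Suppose some estimator on $k$ registers is $(\theta, K)$-faithful, and let $1 \leq r \leq k$.
    Then some estimator on $n = k + 3r$ registers is $(2\theta, K')$-faithful, where
    \[
        K' = (12 m K)^2 e^{4\theta^2/r}.
    \]
    In particular, the slack grows by at most $L/\theta + 2\theta/r$.
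\end{lemma}
\begin{proof}
    Split the registers into a set $S$ of size~$k$ and three sets $F_1, F_2, I$ of size~$r$.
    We run the given estimator $B$ on~$S$, check its answer on $F_1$ and on~$F_2$, and leave $I$ idle.
    Set $\gamma = e^{-3\theta^2/(2r)}/(8mK)$.
    For each outcome $y$ and $b \in \{1,2\}$, define the following operators on~$F_b$:
    \[
        H_y^b = \gamma \sum_{t = 1}^m \sum_{\lambda = \pm\theta} e^{\lambda(y_t - A_t^{F_b})}, \qquad T_y^b = (\Id + H_y^b)^{-1}.
    \]
    Let $G_y = B_y \otimes T_y^1 \otimes T_y^2$.
    This is the effect for ``$B$ outputs $y$ and both checks pass''.

    \medskip
    \emph{Step 1: the checks suppress wrong answers.}
    Fix $t$ and $\lambda = \pm\theta$.
    We have $\Id + H_y^b \geq \gamma e^{\lambda(y_t - A_t^{F_b})}$, and inversion reverses the order of positive definite operators.
    Therefore $e^{\lambda y_t} T_y^b \leq \gamma^{-1} e^{\lambda A_t^{F_b}}$.
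    Tensoring these two inequalities with $B_y$ and summing over~$y$ gives $\sum_y e^{2\lambda y_t} G_y \leq \gamma^{-2} e^{2\lambda A_t^{F_1 \cup F_2}}$.
    So by Fact~\ref{fact:sampling},
    \begin{equation} \label{eq:sound}
        \sum_y e^{2\lambda y_t} \Sym(G_y) \leq \gamma^{-2} e^{\theta^2/(2r)}\, e^{2\lambda A_t^{[n]}}.
    \end{equation}

    \emph{Step 2: the checks rarely fail.}
    Since $0 \leq \Id - T_y^1 \otimes T_y^2 \leq (\Id - T_y^1) + (\Id - T_y^2) \leq H_y^1 + H_y^2$, the faithfulness of $B$ gives
    \[
        0 \leq \Id - \sum_y G_y \leq \sum_y B_y \otimes (H_y^1 + H_y^2) \leq \gamma K \sum_{b,\, t,\, \lambda} e^{\lambda(A_t^S - A_t^{F_b})}.
    \]
    Let $R$ be the average of $\Id - \sum_y G_y$ over permutations of $S \cup F_1 \cup F_2$ only.
    Apply Fact~\ref{fact:sampling} on these registers to each of the $4m$ terms on the right.
    In each term the weights sum to zero, and their squares sum to $\theta^2/k + \theta^2/r \leq 2\theta^2/r$.
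    Thus
    \[
        \|R\| \leq 4m\gamma K e^{\theta^2/(2r)} = \tfrac12 e^{-\theta^2/r}.
    \]

    \emph{Step 3: renormalizing is harmless.}
    Put $Z = \Sym(R) = \Id - \sum_y \Sym(G_y)$, so that $0 \leq Z \leq \frac12 \Id$.
    The operator $R$ acts as the identity on~$I$.
    So Lemma~\ref{lem:idle} gives
    \[
        \bigl\|e^{\lambda A_t^{[n]}} Z e^{-\lambda A_t^{[n]}}\bigr\| \leq \tfrac12 \qquad \text{for all $t$ and $\lambda = \pm\theta$.}
    \]
    Let $X = (\Id - Z)^{-1/2}$.
    The power series of $(1-z)^{-1/2}$ has nonnegative coefficients, and conjugation can be applied to it term by term.
    It follows that $\|e^{\lambda A_t^{[n]}} X e^{-\lambda A_t^{[n]}}\| \leq (1 - \frac12)^{-1/2} = \sqrt2$, or equivalently
    \begin{equation} \label{eq:norm}
        X e^{2\lambda A_t^{[n]}} X \leq 2 e^{2\lambda A_t^{[n]}}.
    \end{equation}

    Now define $M_y = X \Sym(G_y) X$.
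    These operators are positive and sum to $X(\Id - Z)X = \Id$, so $M$ is an estimator.
    By \eqref{eq:sound} and~\eqref{eq:norm}, it is faithful at level $2\theta$ with factor
    \[
        2\gamma^{-2}e^{\theta^2/(2r)} = 128\, m^2K^2 e^{7\theta^2/(2r)} \leq K'. \qedhere
    \]
\end{proof}

\subsection{Getting started}

Because of the term $L/\theta$, the Doubling Lemma is useful only once the level exceeds~$L$.
The following proposition takes us there.

\begin{proposition} \label{prop:start}
    There is a universal constant $C_1$ such that for all $\theta > 0$ and $n \geq C_1\theta^2$, some estimator on $n$ registers is $(\theta, e^{3L})$-faithful.
\end{proposition}

This is a version of Theorem~\ref{thm:old} for entangled inputs, which we need because Step~2 above requires a bound in operator norm.
Its proof shares several ingredients with~\cite{GPSTW26,COPW26}; see Section~\ref{sec:credit}.

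In the next two lemmas, the registers are copies of an arbitrary finite-dimensional space~$\calK$, and $0 \leq P_1, \dots, P_m \leq \Id$ are operators on~$\calK$.
We write $P^\tp$ for the transpose in a fixed basis.
For positive definite~$Y$, let
\[
    \calD_Y(W) = \int_0^\infty (Y + u\Id)^{-1}\, W\, (Y + u\Id)^{-1}\, du.
\]
This map is completely positive and self-adjoint for the trace inner product, and $\calD_Y(Y) = \Id$.
Lieb's triple matrix inequality~\cite[Theorem~7]{Lie73} states that for positive definite $V, Y, W$,
\begin{equation} \label{eq:lieb}
    \tr \exp(\ln V - \ln Y + \ln W) \leq \tr\bigl(V\, \calD_Y(W)\bigr).
\end{equation}

\begin{lemma} \label{lem:clone}
    For each $s \geq 1$ there is a unital completely positive map $\Psi$, from operators on $6s$ registers to operators on $3s$ registers, such that for all~$t$,
    \[
        \bigl\|\Psi\bigl((P_t^\tp)^{[6s]}\bigr) - P_t^{[3s]}\bigr\| \leq \sqrt{\frac{\ln(2m)}{2s}}.
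    \]
\end{lemma}
\begin{proof}
    We take $\Psi = \Sym \circ\, \Phi^{\otimes 3}$, where $\Phi$ is a unital completely positive map from operators on $2s$ registers to operators on $s$ registers.
    The operator to be bounded is then
    \[
        \Delta_t(\Phi) = \Sym\Bigl(\Phi\bigl((P_t^\tp)^{[2s]}\bigr) \otimes \Id\Bigr) - P_t^{[3s]}.
    \]
    It is Hermitian, permutation-invariant, and affine in~$\Phi$.
    By the minimax theorem it therefore suffices to do the following.
    Given a probability distribution $(q_{t,b})$ on $[m] \times \{\pm1\}$ and permutation-invariant states $\sigma^{t,b}$ on $3s$ registers, find $\Phi$ with
    \begin{equation} \label{eq:dual}
        \sum_{t,b} q_{t,b} \cdot b \tr\bigl(\sigma^{t,b} \Delta_t(\Phi)\bigr) \leq \sqrt{\frac{\ln(2m)}{2s}}.
    \end{equation}
    By continuity we may assume that every $q_{t,b}$ is positive and every $\sigma^{t,b}$ is positive definite.

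    Let $\tau = \sum_{t,b} q_{t,b} \sigma^{t,b}$.
    A subscript $j$ on a state denotes its marginal on the first $j$ registers; for $j = 0$ this is the scalar~$1$.
    For $0 \leq j < s$, define
    \[
        \Phi_j(W) = \calD_{\tau_j}\Bigl(\tr_{>j}\bigl[\tau_{j+2s} (\Id \otimes W^\tp)\bigr]\Bigr) \otimes \Id^{\otimes(s-j)},
    \]
    where $\tr_{>j}$ traces out all but the first $j$ registers.
    The inner map is completely positive, since its Choi matrix is $\tau_{j+2s}$, and it sends $\Id$ to~$\tau_j$.
    So $\Phi_j$ is unital and completely positive.
    We let $\Phi$ be the average of $\Phi_0, \dots, \Phi_{s-1}$.

    Fix $(t,b)$, and abbreviate $\sigma = \sigma^{t,b}$ and $P = P_t$.
    Define
    \[
        \omega^{(j)} = \tr_{\leq j}\bigl[\tau_{j+1} (\calD_{\tau_j}(\sigma_j) \otimes \Id)\bigr],
    \]
    where $\tr_{\leq j}$ traces out the first $j$ registers.
    This is a one-register state: it is positive, and its trace is $\tr(\calD_{\tau_j}(\tau_j)\sigma_j) = 1$.
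    Using the permutation-invariance of $\tau$ and~$\sigma$ and the self-adjointness of $\calD_{\tau_j}$, we get
    \begin{equation} \label{eq:bias}
        \tr\bigl(\sigma \Delta_t(\Phi_j)\bigr) = \tr(\omega^{(j)} P) - \tr(\sigma_1 P).
    \end{equation}

    Let $D_j = \tr \sigma_j(\ln \sigma_j - \ln \tau_j)$ be the relative entropy on $j$ registers.
    For $\lambda \in \R$, put
    \[
        H = \ln \tau_{j+1} - \ln(\tau_j \otimes \Id) + \ln(\sigma_j \otimes e^{\lambda P}).
    \]
    Applying in turn the Gibbs variational principle, inequality~\eqref{eq:lieb}, and Hoeffding's lemma,
    \begin{align*}
        \lambda \tr(\sigma_1 P) - (D_{j+1} - D_j) = \tr \sigma_{j+1}(H - \ln \sigma_{j+1})
        &\leq \ln \tr e^H \\
        &\leq \ln \tr(\omega^{(j)} e^{\lambda P})
        \leq \lambda \tr(\omega^{(j)} P) + \lambda^2/8.
    \end{align*}
    Take $\lambda = -b\kappa$ with $\kappa > 0$, use~\eqref{eq:bias}, and average over~$j$.
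    The relative entropies telescope, leaving
    \[
        b \tr\bigl(\sigma \Delta_t(\Phi)\bigr) \leq \frac{D_s}{s\kappa} + \frac{\kappa}{8}.
    \]
    Finally, $\tau \geq q_{t,b}\,\sigma$ and the logarithm is operator monotone, so $D_s \leq \ln(1/q_{t,b})$.
    Hence the left side of~\eqref{eq:dual} is at most $\ln(2m)/(s\kappa) + \kappa/8$.
    Optimizing over $\kappa$ proves~\eqref{eq:dual}.
\end{proof}

\begin{lemma} \label{lem:bias}
    For each $s \geq 1$ there is a POVM $N$ on $3s$ registers, with outcomes $z \in \{0,1\}^m$, such that $\|N[z_t] - P_t^{[3s]}\| \leq 3\sqrt{\ln(2m)/s}$ for all~$t$.
\end{lemma}
\begin{proof}
    Apply Lemma~\ref{lem:clone} with parameters $s, 2s, 4s, \dots$, alternating between $(P_t)$ and $(P_t^\tp)$, until there are at least $m$ registers.
    At that point the averages can be measured with no bias at all: assign a distinct, uniformly random register to each~$t$, and measure $P_t$ or $P_t^\tp$ there as appropriate.
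    Let $N$ be the image of this POVM under the composition of the maps~$\Psi$.
    Unital completely positive maps contract the operator norm, so the total error is at most $\sqrt{\ln(2m)/(2s)}\, \sum_{i \geq 0} 2^{-i/2} \leq 3\sqrt{\ln(2m)/s}$.
\end{proof}

Next we use Lemma~\ref{lem:bias} to nudge every coordinate of an estimate toward the right value.

\begin{lemma} \label{lem:refine}
    Let $\theta \geq 1$, and suppose some estimator on $k \geq \theta^2$ registers is $(\theta, K)$-faithful.
    Then some estimator on $k + 10800L\lceil\theta^2\rceil$ registers is $(\theta, \frac23 K + 4)$-faithful.
\end{lemma}
\begin{proof}
    Run the given estimator $B$ on a set $S$ of $k$ registers, obtaining~$y$.
    Divide the remaining registers into $g = 10800L$ blocks $F_1, \dots, F_g$ of size $\lceil \theta^2 \rceil$.
    Regard each block $F$ as a single register~$\calK$, and let $P_t$ be the spectral projector for the event $A_t^{F} \geq y_t$.
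    Lemma~\ref{lem:bias} with $s = 3600L$ provides a POVM $N^y$ on the $g$ blocks with $\|N^y[z_t] - P_t^{[g]}\| \leq \frac1{20}$.
    Apply it, and output $y'_t = y_t + (2z_t - 1)/\theta$.

    For fixed $y$ we have
    \begin{align*}
        N^y[e^{\theta y'_t}] &= e^{\theta y_t}\bigl(e^{-1}\Id + (e - e^{-1}) N^y[z_t]\bigr), \\
        N^y[e^{-\theta y'_t}] &= e^{-\theta y_t}\bigl(e^{-1}\Id + (e - e^{-1}) (\Id - N^y[z_t])\bigr).
    \end{align*}
    On each block, $e^{\theta y_t} P_t \leq e^{\theta A_t^F}$ and $e^{-\theta y_t}(\Id - P_t) \leq e^{-\theta A_t^F}$.
    Since $e^{-1} + (e - e^{-1})/20 \leq \frac12$ and $e - e^{-1} \leq 3$, for $\lambda = \pm\theta$ we obtain
    \[
        \sum_y B_y \otimes N^y[e^{\lambda y'_t}]
        \leq \sum_y B_y \otimes \Bigl(\frac12 e^{\lambda y_t}\Id + \frac3g \sum_{b=1}^g e^{\lambda A_t^{F_b}}\Bigr)
        \leq \frac K2 e^{\lambda A_t^S} + \frac3g \sum_{b=1}^g e^{\lambda A_t^{F_b}}.
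    \]
    Now symmetrize over all the original registers.
    Each of $S, F_1, \dots, F_g$ has size at least $\theta^2$, so by Fact~\ref{fact:sampling} the result is faithful with factor $e^{1/4}(K/2 + 3) \leq \frac23 K + 4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:start}]
    We first claim that for every $\theta \geq 1$ there is a $(\theta, 13)$-faithful estimator on $k(\theta)$ registers, where $2\theta^2 \leq k(\theta) \leq C_1 L\theta^2$.
    For $1 \leq \theta < 2$, guess, using $8$ registers.
    For $\theta \geq 2$, average two copies of the estimator at level $\theta/2$.
    This is $(\theta, 169)$-faithful on $2k(\theta/2) \geq \theta^2$ registers.
    Each use of Lemma~\ref{lem:refine} multiplies $K - 12$ by~$\frac23$, so thirteen uses bring $K$ below~$13$.
    The resulting number of registers is
    \[
        k(\theta) = 2k(\theta/2) + 13 \cdot 10800 L \lceil \theta^2\rceil.
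    \]
    This lies between $2\theta^2$ and $C_1L\theta^2$ if $C_1 = 52 \cdot 10800$, proving the claim.

    For $\theta \leq L$ the proposition follows by guessing.
    For $\theta > L$, average $L$ copies of the estimator at level $\theta/L$.
    This is $(\theta, 13^L)$-faithful, and it uses between $2\theta^2/L$ and $C_1\theta^2$ registers.
    Padding to $n$ registers costs a factor of at most $e^{L/8}$, and $13^L e^{L/8} \leq e^{3L}$.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Guessing gives $\ln K = \theta/2$.
    This is at most $\theta^2/n$ if $\theta \geq n$, and it is always at most $(n + \theta^2/n)/4$.
    So we may assume that $\theta < n$ and $n \geq 8C_1$.
    Put $\theta_* = \sqrt{n/(2C_1)}$.
    If $\theta \leq \theta_*$, then Proposition~\ref{prop:start} suffices.

    Otherwise, choose $J \geq 1$ so that $\theta_0 = 2^{-J}\theta$ lies in $(\theta_*/2, \theta_*]$.
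    For $0 \leq j < J$, set
    \[
        \theta_j = 2^j\theta_0, \qquad r_j = \bigl\lfloor 2^{(j-J)/2}\, n/15 \bigr\rfloor.
    \]
    Since $2^J \leq 2n/\theta_* \leq n$, the quantity being rounded is at least $\sqrt{n}/15 \geq 1$.
    So $r_j \geq 2^{(j-J)/2}\, n/30$.
    Also $\sum_{j<J} 2^{(j-J)/2} \leq \frac52$, so $k = n - 3\sum_j r_j$ is at least $n/2$.
    In particular $k \geq C_1\theta_0^2$, and $k \geq r_j$ for all~$j$.

    Start with the $(\theta_0, e^{3L})$-faithful estimator on $k$ registers given by Proposition~\ref{prop:start}.
    Apply the Doubling Lemma with $r = r_0, r_1, \dots, r_{J-1}$ in turn.
    We end with an estimator on exactly $n$ registers, at level~$\theta$, with slack at most
    \[
        \frac{3L}{\theta_0} + \sum_{j < J}\Bigl(\frac{L}{\theta_j} + \frac{2\theta_j}{r_j}\Bigr)
        \leq \frac{5L}{\theta_0} + \frac{60\,\theta}{n} \sum_{j<J} 2^{(j-J)/2}
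        = O\Bigl(\frac{L}{\sqrt n} + \frac{\theta}{n}\Bigr).
    \]
    Multiplying by $\theta$ gives $\ln K = O(L\theta/\sqrt n + \theta^2/n) = O(L^2 + \theta^2/n)$.
    Since $L = O(\ln(2m))$, this completes the proof.
\end{proof}

\section{Additional commentary}

\subsection{Drifting and corrupted copies}

Theorem~\ref{thm:union} assumes nothing about~$\rho$, so the copies in shadow tomography need not be identical or even honest.

\begin{corollary} \label{cor:robust}
    Let $\sigma_1, \dots, \sigma_n$ be states on $\C^d$, and put $\mu_t = \frac1n\sum_a \tr(\sigma_a A_t)$.
    Let $\calE$ be a channel on the $n$ registers, each of whose Kraus operators is a linear combination of operators acting on at most $\eta n$ registers.
    Given $\calE(\sigma_1 \otimes \cdots \otimes \sigma_n)$, the measurement from Theorem~\ref{thm:shadow} estimates every $\mu_t$ to within $\eps + \eta$, except with probability~$\delta$.
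\end{corollary}
\begin{proof}
    Let $\Pi_{>x}$ be the spectral projector for $A_t^{[n]} > x$.
    An operator acting on at most $\eta n$ registers commutes with the sum of $A_t^{(a)}$ over the other registers.
    So it changes $A_t^{[n]}$ by at most~$\eta$.
    Hence every Kraus operator $V$ satisfies $\Pi_{>x+\eta} V = \Pi_{>x+\eta} V \Pi_{>x}$, and so $\calE^\dagger(\Pi_{>x+\eta}) \leq \Pi_{>x}$.
    Lower tails are handled in the same way.
    By Hoeffding's inequality, the intervals of radius $\eps/2 + \eta$ around the $\mu_t$ thus have $\Loss \leq 2me^{-n\eps^2/2}$.
    Conclude as for Theorem~\ref{thm:shadow}.
\end{proof}

The measurement does not depend on~$\eta$, and the set of corrupted registers may be chosen in superposition.

\subsection{The classical rate at constant confidence} \label{sec:groups}

An additive dependence on $\log(1/\delta)$ helps even for constant~$\delta$ when the noncommutativity is local.

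\begin{corollary} \label{cor:groups}
    Suppose the observables fall into groups of size at most~$m_0$, and observables from different groups commute.
    Then shadow tomography can be solved with $O((\log^2(2m_0) + \log(m/\delta))/\eps^2)$ copies.
\end{corollary}
\begin{proof}
    Apply Theorem~\ref{thm:main} to one group, and let $\mathfrak{A}$ be the unital $*$-algebra that the group generates.
    The trace-preserving conditional expectation onto $\mathfrak{A}^{\otimes n}$ is unital and positive, and it fixes $e^{\lambda A_t^{[n]}}$ for each $t$ in the group.
    So we may assume that the estimator lies in $\mathfrak{A}^{\otimes n}$.
    The estimators of different groups then commute.
    Their product is an estimator for all $m$ observables, and it is $(\theta, K)$-faithful with $\ln K = C_0(\ln^2(2m_0) + \theta^2/n)$.
    Now argue as in the derivation of $(\heartsuit')$.
\end{proof}

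When $m_0 \leq 2^{\sqrt{\log m}}$, this is the classical rate $O(\log(m/\delta)/\eps^2)$, for every~$\delta$.
Applying Theorem~\ref{thm:old} to each group would lose a factor of $\log m_0$.

The same bound holds for qudits on a line if each observable is supported on $w$ consecutive sites and any $2w$ consecutive sites contain the supports of at most $m_0$ observables.
To see this, take two tilings of the line by intervals of length~$2w$, shifted by $w$ from each other.
Every support lies inside a tile, and we spend half of the copies on each tiling.

\subsection{Intuition and related work} \label{sec:credit}

Checking an answer is easy, and Steps~1 and~2 of the Doubling Lemma are just a union bound for the check.
The difficulty is what to do when the check fails, since the registers have by then been consumed.
Step~3 removes this outcome altogether, by applying $(\Id - Z)^{-1/2}$ before measuring.

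Such square-root normalizations are familiar from pretty good measurements and from the Hayashi--Nagaoka decoder~\cite{HN03}.
In general they can ruin exponential tails.
Here two things prevent that.
First, $Z$ is exponentially small, so the normalization is a rapidly convergent power series.
Second, each factor of $Z$ leaves a random sample of the registers idle, and that sample remembers the value of every average.
The $j$th term of the series may move an average $j$ times as far as the first, but it is smaller by a $j$th power.
Tracking this through conjugation by $e^{\lambda A_t^{[n]}}$ is the method of Combes and Thomas~\cite{CT73}.
Using a random sample to control an entangled population is standard in quantum cryptography~\cite{BF10}.

Lemma~\ref{lem:clone} builds on several earlier ideas.
The minimax reduction and the integral form of the pretty good measurement are used for shadow tomography in~\cite{GPSTW26}.
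Telescoping an entropy over the number of copies appears in~\cite[Appendix~A]{COPW26}.
The use of~\eqref{eq:lieb} follows the theory of recovery maps~\cite{SBT17}, and Li and Winter~\cite{LW18} iterate recovery maps to manufacture extra registers.

Finally, Ogata~\cite{Oga13} proved that for fixed $d$ and~$m$, empirical averages are asymptotically close in norm to commuting matrices.
Closeness in norm does not by itself give exponential tails.
Learning from inputs that are not independent copies has also been studied through de~Finetti theorems~\cite{FKMO24}, at a cost that depends on~$d$.

\subsection{Tightness}

The term $\log(1/\delta)/\eps^2$ in $(\diamondsuit)$ is necessary even for one observable on one qubit.
Let $\eps \leq \frac16$ and $A_1 = \mathrm{diag}(1,0)$, and consider the two states $\mathrm{diag}(\frac12 \pm 2\eps, \frac12 \mp 2\eps)$.
An estimate that is accurate to within $\eps$ tells them apart.
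Their $n$-fold tensor powers have (squared) fidelity $(1 - 16\eps^2)^n$.
A test with both error probabilities at most~$\delta$ forces this to be at most~$4\delta$.
Hence
\[
    n \geq \frac{\ln(1/(4\delta))}{32\eps^2}.
\]
So for $\eps \leq \frac16$ and $\delta \leq \min(\frac18, m^{-\log m})$, the worst-case copy complexity of shadow tomography is $\Theta(\log(1/\delta)/\eps^2)$.

Also, the coefficient of $\sqrt{\Loss}$ in $(\heartsuit)$ cannot be made smaller than~$1$.
Take $m = 1$, $A_1 = \mathrm{diag}(1,0)$, $\eps < \frac12$, and the all-zeros state, for which the average equals~$1$.
The intervals $\{1\}$ and $\{0\}$ have $\Loss = 0$ and $\Loss = 1$, respectively.
The first forces $\Fail \geq 1 - \delta$ for the second.

\subsection{What remains open} \label{sec:open}

We have not shown that $O(\log(m/\delta)/\eps^2)$ copies suffice for all~$\delta$, and we know of no lower bound that rules it out.
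The square in $\log^2 m$ has a single source.
The Doubling Lemma pays for a union bound over all $m$ observables, so it needs to start from level about $L/\eps$.
Proposition~\ref{prop:start} reaches that level by averaging $L$ estimators, each of which uses $O(L/\eps^2)$ registers.
If level $L/\eps$ with slack $O(\eps)$ could be reached with $\Theta(L/\eps^2)$ registers, then the same doubling argument would give the classical rate for every~$\delta$.

\end{document}
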